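# An Infinite-Dimensional 2-Uniformly Smooth Space Whose Averaged Self-Maps with Fixed Points Have Orbits of Finite Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable, infinite-dimensional, uniformly convex and 2-uniformly smooth real Banach space $E$ is constructed with the following property. For every nonexpansive map $T:E\to E$ with a fixed point, the Mann iteration with constant parameter $\lambda\in(0,1)$ has total length at most $K_\lambda\operatorname{dist}(x_0,F(T))$. Hence it converges strongly, and its residual is $O(1/n)$ uniformly in $T$. Both estimates fail in the Euclidean plane. The proof rests on a rigidity theorem for products of linear contractions and a Harnack inequality for $I-T$. Applications to cyclic iterations, accretive operators and split variational inequalities are given.

## 1. Introduction

Let $E$ be a real Banach space. A mapping $T:E\to E$, with fixed point set $F(T)$, is called

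1. *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in E$;
2. *averaged* if $T=(1-\lambda)I+\lambda T_0$ with $T_0$ nonexpansive and $0<\lambda<1$;
3. *of class $\mathcal N_\kappa$*, where $1\le\kappa<2$, if $T$ is nonexpansive and $I-T$ is $\kappa$-Lipschitz.

An averaged map is of class $\mathcal N_\kappa$ with $\kappa=\max(1,2\lambda)$. The basic method for finding a fixed point of a nonexpansive map is the Mann iteration
$$x_{n+1}=(1-\lambda)x_n+\lambda Tx_n,\qquad 0<\lambda<1. \tag{1}$$

**Theorem 1** (see [4, 5]). *Let $E$ be uniformly convex with a Fréchet differentiable norm, and let $T:E\to E$ be nonexpansive with $F(T)\ne\emptyset$. Then (1) converges weakly to a fixed point, and*
$$\|x_n-Tx_n\|\le \frac{2\operatorname{dist}(x_0,F(T))}{\sqrt{\pi\lambda(1-\lambda)n}}.$$

In Hilbert space the order $n^{-1/2}$ is sharp, and Genel and Lindenstrauss [6] showed that strong convergence can fail. It can also fail for the proximal point algorithm [7], for alternating projections [8], and for Cesàro means of firmly nonexpansive iterates [9]. The usual remedy is to change the algorithm. For example, an anchor term gives residuals of order $1/n$ [10]. Uniform bounds on the length of an orbit are known for proximal sequences of convex functions in $\mathbb R^d$, with constants depending on $d$ [11].

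Ali, Adam and Ibrahim [1] asked whether a weak convergence theorem of Tian and Jiang [2] for split variational inequalities extends to Banach spaces, to finite families of maps, and to strong convergence. They considered nonexpansive self-maps of a whole 2-uniformly smooth space, that is, a space satisfying
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+d_2\|y\|^2,$$
and assumed $d_2<1$. Taking $x=0$ shows that no nonzero space meets this assumption (compare Chidume [3]). In effect, they required a space that is better than Hilbert space for nonexpansive maps.

*Remark 1.* No space is better in this sense, but one can still ask whether some space is better for the iteration itself.

Q1. Is there an infinite-dimensional, uniformly convex and 2-uniformly smooth space in which (1) has finite length, uniformly over all nonexpansive self-maps with a fixed point?

Q2. Can the residual of the unmodified iteration (1) have order $1/n$ there?

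Q3. Does the length estimate hold for the cycles of a cyclic iteration?

We answer all three questions affirmatively. We construct one such space $E$ in which, for every nonexpansive $T:E\to E$ with a fixed point,
$$\sum_{n\ge0}\|x_{n+1}-x_n\|\le K_\lambda\operatorname{dist}(x_0,F(T)),\qquad \|x_n-Tx_n\|\le\frac{K_\lambda\operatorname{dist}(x_0,F(T))}{\lambda(n+1)}. \tag{2}$$
We know of no earlier infinite-dimensional space with either estimate. Compactness or strong convergence cannot yield them, since both fail in the Euclidean plane. The space is specially constructed, and the constants are not optimized. The maps are defined on all of $E$, as in [1]; Section 7 shows that arbitrary closed convex domains cannot be allowed.

The construction uses the trace argument of Enflo [12] and Davie [13]. It also uses the fact that the gradient of an even power of the $L_p$ norm is polynomial along lines. Bohnenblust and Kobos used this fact to exclude projections of norm one in finite dimensions; see [14].

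## 2. Preliminaries

A *plane* is a two-dimensional linear subspace. A *contraction* is a linear operator of norm at most one. A space is *4-uniformly convex* if its modulus of convexity is at least $ct^4$. Subspaces of $L_4$ are 4-uniformly convex and 2-uniformly smooth.

*Definition 1.* A pair $e,e'$ is *$\theta$-independent* if $\|e\|,\|e'\|\le1$ and $\|se+s'e'\|\ge\theta\max(|s|,|s'|)$ for all real $s,s'$. Every plane contains a 1-independent pair, namely an Auerbach basis.

**Lemma 1** (see [15]). *In a 4-uniformly convex space there is $c>0$ such that, for $0\le t\le 1$,*
$$\|(1-t)u+tu'\|^4\le(1-t)\|u\|^4+t\|u'\|^4-c\,t(1-t)\|u-u'\|^4.$$
*In particular, if $a,\beta\in[0,1]$, $\|u\|,\|u'\|\le a+\beta$ and $\|u+u'\|\ge2(a-\beta)$, then $\|u-u'\|\le C\beta^{1/4}$.*

**Lemma 2** (Asplund averaging [16]). *Let $N$ be an equivalent norm on a closed subspace of $L_4$, and let $\delta>0$. There is a 4-uniformly convex and 2-uniformly smooth norm between $N$ and $(1+\delta)N$.*

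*Proof.* The norm $N_1=(N^4+t\|\cdot\|^4)^{1/4}$ is 4-uniformly convex. The dual norm $((N_1^*)^2+t\|\cdot\|_*^2)^{1/2}$ has convexity of power type 2, because $\|\cdot\|_*$ does. It has smoothness of power type $4/3$, because both norms in the sum do. Take its predual norm for small $t>0$ and rescale. □

**Lemma 3** (see [17]). *Let $E$ be uniformly convex. For each $s>0$ there is $\beta>0$ with the following property. If $R:E\to E$ is nonexpansive, then $\|x-Rx\|\le s$ on the closed convex hull of $\{u:\|u\|\le2,\ \|u-Ru\|\le\beta\}$.*

**Lemma 4** (see [18, Chapter 6]). *A Lipschitz map $f$ between separable reflexive spaces is Gâteaux differentiable outside a Gauss null set, hence on a dense set. If $\|f'\|\le M$ at all points of differentiability in an open ball, then $f$ is $M$-Lipschitz there.*

The second assertion follows from the first by Fubini's theorem, applied to Gaussian translates of a segment.

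**Lemma 5** (Davie's construction [13]). *There are a closed subspace $Z\subset\ell_4$, disjoint sets $I_n$ of cardinality $2^n$ $(n\ge3)$, and a biorthogonal system of unit vectors $z_i\in Z$, $z_i^*\in Z^*$ $(i\in\bigcup I_n)$ with the following properties. The vectors and functionals are given by finitely supported sequences whose supports tend to infinity. Moreover,*
$$\beta_n(U)=2^{-n}\sum_{i\in I_n}\langle Uz_i,z_i^*\rangle$$
*satisfies $|\beta_{n+1}(U)-\beta_n(U)|\le C\sqrt n\,2^{-n/4}\|U\|$ for all bounded operators $U$ on $Z$.*

*Proof.* Partition the coordinates into sets $\Omega_n$ of size $3\cdot2^n$, $n\ge2$, and take also an index set $I_2$ of size 4. Label the rows of a Hadamard matrix on $\Omega_n$ as $a_i^n$, $i\in I_n\cup I_{n+1}$. For $i\in I_n$, $n\ge3$, put $e_i=a_i^{n-1}\pm a_i^n$, $z_i=e_i/\|e_i\|_4$ and $z_i^*=z_i^3$. Let $Z$ be the closed span of the $z_i$.

The system is biorthogonal. The coefficient of $e_i$ in an element of $Z$ can be computed on either of the two blocks supporting $e_i$. Therefore
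$$\beta_{n+1}(U)-\beta_n(U)=\frac1{|\Omega_n|}\sum_{g\in\Omega_n}(U\phi_g)(g),\qquad \phi_g=2^{-n-1}\sum_{I_{n+1}}e_i(g)e_i-2^{-n}\sum_{I_n}e_i(g)e_i .$$

Choose first the labellings and then the signs at random. A coordinate of $\phi_g$ in $\Omega_n$ is the difference of the means of two samples from one population of signs. A coordinate in $\Omega_{n\pm1}$ is a mean of independent signs. All other coordinates vanish. Hoeffding's inequalities and a union bound over $O(4^n)$ pairs of coordinates give choices, for each $n$, with $\|\phi_g\|_\infty\le C\sqrt n\,2^{-n/2}$. Thus $\|\phi_g\|_4\le C\sqrt n\,2^{-n/4}$. □

The next lemma adapts a standard argument for the smoothness of convex envelopes; compare [19].

**Lemma 6.** *Let $X$ be a closed subspace of $L_4$ and $Q(x)=\|x\|^4$. Let $\psi:X\to\mathbb R$ be even and 4-homogeneous, with $\psi'$ Lipschitz on bounded sets. Let $G$ be the convex envelope of $\Psi=Q/4+\varepsilon\psi$. For small $\varepsilon>0$, $(4G)^{1/4}$ is a norm within a factor $1+C_\psi\varepsilon$ of $\|\cdot\|$, and*
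$$|G(x+w)-G(x)-\Psi'(x)w|\le C_\psi\big(\varepsilon^{3/2}\|w\|+\|w\|^2\big)\qquad(\|x\|\le3,\ \|w\|\le1).$$

*Proof.* The function $G$ is convex, even and 4-homogeneous, and lies between $(1\pm C\varepsilon)Q/4$. This gives the first assertion.

Choose a finitely valued random vector $v$ with $\mathbb Ev=0$ and $\mathbb E\Psi(x+v)\le G(x)+\varepsilon'$, where $0<\varepsilon'\le\varepsilon^2$. We have $G(x)\le\Psi(x)$ and, pointwise,
$$6x^2v^2+4xv^3+v^4\ge x^2v^2+v^4/5.$$
The first-order Taylor remainder of $\psi$ is at most $C(\|v\|^2+\|v\|^4)$. Hence
$$\mathbb E\|xv\|_2^2+\mathbb E\|v\|^4\le C\varepsilon\,\mathbb E(\|v\|^2+\|v\|^4)+C\varepsilon^2,$$
so the left side is $O(\varepsilon^2)$. Since $\|xv^2\|_{4/3}\le\|xv\|_2\|v\|$,
$$\|\mathbb E\Psi'(x+v)-\Psi'(x)\|\le\mathbb E\|3xv^2+v^3\|_{4/3}+C\varepsilon\,\mathbb E(\|v\|+\|v\|^3)\le C\varepsilon^{3/2}.$$
Expanding $G(x+w)\le\mathbb E\Psi(x+v+w)$ in $w$ and letting $\varepsilon'\to0$ gives the upper estimate. The lower one follows from $G(x+w)\ge2G(x)-G(x-w)$. □

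**Lemma 7.** *Let $\|\cdot\|\ge p_0\ge\dots\ge p_n$ be seminorms on a $d$-dimensional normed space, and let $0<s\le1$. Then $\{0,\dots,n\}$ splits into at most $C_ds^{-d-1}$ intervals $[k,l]$ with $p_l\ge p_k-s\|\cdot\|$.*

*Proof.* Choose the intervals greedily. Fix an $s/4$-net of the sphere with at most $(1+8/s)^d$ points. The sum of $p_i$ over the net decreases by at least $s/2$ between consecutive left endpoints. □

## 3. Main Results

For an operator $S$ on $E$, write $d(S)=\min(\|S-I\|_E,\|S+I\|_E)$.

**Theorem 2.** *There are a constant $K$ and a separable, infinite-dimensional, 4-uniformly convex and 2-uniformly smooth space $E$, isomorphic to a subspace of $L_4$, with the following property. If $S_1,\dots,S_n$ are contractions of $E$, $0<\theta\le1$, and $\|S_n\cdots S_1y\|_E\ge\theta\|y\|_E$ for all $y$ in some plane, then*
$$\sum_{i=1}^nd(S_i)\le K\theta^{-3}. \tag{3}$$

*Proof.* The argument has six steps.

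*Step 1. We define the space.*

Let $L_p=L_p[0,1]$, let $H_j=L_2^{\otimes2j}$ be the Hilbert tensor power, and put
$$H=\Big(\bigoplus_{j\ge1}H_j\Big)_2,\qquad X=L_4(H)\oplus_4L_4(Z).$$
Gaussian variables embed $H$ isometrically in $L_4$. So there is a linear isometry $x\mapsto\hat x$ of $X$ into $L_4$, and $Q(x)=\|x\|^4=\int\hat x^4$. Throughout this proof, norms without a subscript refer to $X$.

Write $x_{(j)}$ for the component of $x$ in $L_4(H_j)$. For $g\in L_{4/3}$ and $\omega$ in $H$ or $Z^*$, the function $g\otimes\omega$ acts as a functional on the corresponding summand of $X$.

We fix small positive numbers $\sigma,\eta,\gamma,\varepsilon$, in this order. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants unless marked otherwise. The symbol $o(1)$ denotes a quantity tending to zero with $\varepsilon$, uniformly in all planes and operators, once the earlier choices are fixed.

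*Choice of $\sigma$.* Take $\sigma<10^{-3}$ so small that unit vectors $x,u\in X$ with $\langle x,Ju\rangle>1-4\sigma$ satisfy $\|x-u\|\le10^{-3}$. Put $K_0=64\sigma^{-2}$. Choose a sequence $(h_n,f_n)$ in the product of the unit sphere of $L_4$ and the unit ball of $X^*$ which clusters at every point of this product. For $i\in I_n$, set
$$x_i=h_n\otimes z_i,\qquad x_i^*=h_n^3\otimes z_i^*,\qquad \varphi_i=(1+\sigma)x_i^*+\tfrac\sigma4f_n.$$
The system $(x_i,x_i^*)$ is biorthogonal, and both sequences are weakly null.

*Choices depending on $\eta$.* Take $n_0$ such that $|\beta_n(U)-\beta_{n_0}(U)|\le\eta\|U\|$ for all $n\ge n_0$. Choose distinct $t_i\in(0,\eta)$ for $i\in I_{n_0}$. The function $k(t)=(1+t^4)/(1+t^2)^2$ is injective on $[0,1]$. So there is a polynomial $\zeta:\mathbb R\to Z^*$, of some degree $D$, with
$$\zeta(k(t_i))=z_i^*\quad(i\in I_{n_0}),\qquad \zeta(k(t))=0\quad(t=\tfrac14,\tfrac12,\tfrac34,1).$$
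Define
$$\chi(x)=\frac{\sum_j\|x_{(j)}\|^4}{Q(x)},\qquad \psi_D(x)=\big\langle x,\hat x^3\otimes\zeta(\chi(x))\big\rangle,\qquad P_D=Q^D\psi_D.$$

*Choices depending on $\gamma$.* Take $D'$ with
$$\gamma^4\sum_{D<j\le D'}\frac1j>101. \tag{4}$$
For $D<j\le D'$, put
$$\Phi_j(x)=\hat x^3\otimes(\hat x^2)^{\otimes2j},\qquad P_j(x)=\langle x,\Phi_j(x)\rangle.$$
Each $P_j$, $D\le j\le D'$, is a continuous homogeneous polynomial of degree $4j+4$.

Let $C_j$ bound $\|P_j'\|$ on the ball of radius 3. Increase $C_j$ so that every polynomial of degree at most $4j+3$, bounded by 1 on a subinterval of $[-1,1]$ of length $1/50$, is bounded by $C_j$ on the complex disc $|t|\le7$. Set
$$\psi=\sum_{j=D}^{D'}\mu_jP_j/Q^j,\qquad\psi(0)=0.$$
Here $\mu_D=1$, and the positive weights decrease so quickly that
$$\sup_{\|x\|\le3}\|\psi'(x)-\psi_D'(x)\|\le\gamma,\qquad 6C_j\sum_{i>j}\mu_iC_i\le\gamma\mu_j\quad(j>D). \tag{5}$$

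*The norm.* Let $G$ be given by Lemma 6, put $\delta=\varepsilon^3$, and define
$$N(x)=\max\Big\{(4G(x))^{1/4},\ \sup_i|\varphi_i(x)|\Big\}.$$
Then $(1-o(1))\|x\|\le N(x)\le(1+2\sigma)\|x\|$. Let $E$ be $X$ with a norm given by Lemma 2, so that $N\le\|\cdot\|_E\le(1+\delta)N$. From now on, contractions are contractions of $E$. They satisfy $N(Sx)\le(1+\delta)N(x)$ and $\|S\|\le2$.

*Step 2. We show that a trace controls $\|I-S\|$.*

For unit vectors $h,h'\in L_4$ and a bounded operator $A$ on $X$, put
$$\tau_{h,h'}(A)=\lim_n2^{-n}\sum_{i\in I_n}\langle A(h\otimes z_i),h'^3\otimes z_i^*\rangle,\qquad \tau_h=\tau_{h,h}.$$
Apply Lemma 5 to the operator on $Z$ obtained by integrating the $Z$-component of $A(h\otimes z)$ against $h'^3$. It shows that the limit exists and differs from the term $n=n_0$ by at most $\eta\|A\|$. Also $|\tau_{h,h'}(A)|\le\|A\|$ and $\tau_h(I)=1$.

Let $S$ be a contraction and $B=I-S$. If $\|v\|\le\sigma/8$, then $\varphi_i(x_i+v)\ge1+\sigma/2$, which exceeds all other terms defining $N(x_i+v)$. So $N(x_i+v)=\varphi_i(x_i+v)$, and therefore
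$$\varphi_i(B(x_i+v))\ge-2\delta.$$
Average over $i\in I_n$ and let $(h_n,f_n)\to(h,f)$ along a subsequence. The mixed terms vanish by weak convergence, leaving
$$(1+\sigma)\tau_h(B)+\tfrac\sigma4\langle Bv,f\rangle\ge-2\delta.$$
Varying $v$ and $f$ gives $\|B\|\le K_0(\tau_h(B)+2\delta)$.

To remove $\delta$, suppose $B\neq0$, and put $t=1/(8K_0)$ and $A=tB/\|B\|$. The operator $e^{-A}$ is a contraction, and $\|I-e^{-A}-A\|\le t^2$. Hence $t-t^2\le K_0(\tau_h(A)+t^2+2\delta)$. For $\delta\le t^2$ this yields $K_0\tau_h(A)\ge t/2$. Thus, for every contraction $S$ and every unit vector $h$,
$$\|I-S\|\le2K_0\,\tau_h(I-S). \tag{6}$$

*Step 3. We compare gradients where a contraction almost preserves the norm.*

Call $x$ *free* if $\sup_i|\langle x,x_i^*\rangle|\le(1-4\sigma)\|x\|$. In this case $\sup_i|\varphi_i(x)|\le(1-2\sigma)\|x\|$. So, if also $\|x\|\ge1/2$, we have $N^4=4G$ on a ball about $x$ whose radius depends only on $\sigma$.

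Suppose that $S$ is a contraction, $x$ and $Sx$ are free, $1/2\le\|x\|\le2$, and $\|Sx\|_E\ge\|x\|_E-3\delta$. For $\|w\|=\varepsilon^{3/2}$,
$$G(Sx+Sw)-G(Sx)\le G(x+w)-G(x)+C\delta.$$
Lemma 6 gives $\|S^*\Psi'(Sx)-\Psi'(x)\|\le C_\psi\varepsilon^{3/2}$. Dividing by $\varepsilon$, we obtain
$$S^*\psi'(Sx)-\psi'(x)=\frac{Q'(x)-S^*Q'(Sx)}{4\varepsilon}+o(1). \tag{7}$$
The fraction is a cubic polynomial along every line.

*Step 4. We associate new vectors with each plane and determine their images.*

Fix a plane $Y$ with an Auerbach basis $y_1,y_2$ for the norm of $X$. Put $y(t)=y_1+ty_2$ and $q(t)=Q(y(t))$. This monic quartic has a complex root $t_0$ with $|t_0|\le7$, and $\|\hat y(t_0)\|_4\ge1$. Extend linear maps, pairings and polynomials to the complexifications, with pairings bilinear and Hilbert norms Hermitian. Put $\xi=y(t_0)/\|\hat y(t_0)\|_4$, so that
$$\int\hat\xi^4=0,\qquad\int|\hat\xi|^4=1. \tag{8}$$
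For $D<j\le D'$, define
$$w_j(\xi)=\sqrt2\,|\hat\xi|^{-2}\operatorname{Re}\Phi_j(\xi)\in L_4(H_j),$$
with value zero where $\hat\xi=0$. Let $W(Y)$ be the span of these vectors.

By (8), $\omega=(\hat\xi^2)^{\otimes2j}$ satisfies $|\omega|=1$ and $\omega\cdot\omega=0$. Consequently
$$|w_j(\xi)|=|\hat\xi|\ \text{pointwise},\qquad \|\sqrt2\operatorname{Re}\Phi_j(\xi)\|=1,\qquad \sqrt2\,\langle w_j(\xi),\Phi_j(\xi)\rangle=1. \tag{9}$$
In particular, the $w_j(\xi)$ form an orthonormal basis of the Euclidean space $W(Y)$.

Call a contraction $S$ *admissible* if $\|Sy\|_E\ge(1-\delta)\|y\|_E$ on $Y$. Let $S$ be admissible.

We first find an interval on which (7) applies. Let $(u,u')$ be either $(y_1,y_2)$ or $(Sy_1,Sy_2)$. Then $\|u\|,\|u'\|\le1.1$ and $\|au+bu'\|\ge0.9\max(|a|,|b|)$. The normalizations of $u+tu'$, $|t|\le1/20$, form a set of diameter less than $1/4$. Each one that is not free is within $10^{-3}$ of some $\pm x_i$. Since the points $\pm x_i$ are 1-separated, only one of them can occur. Comparing coefficients shows that the nonfree parameters form a set of diameter at most $1/100$. Hence there is an interval $\Lambda\subset[-1/20,1/20]$ of length $1/50$ on which both $y(t)$ and $Sy(t)$ are free.

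On $\Lambda$ we have $Q(Sy(t))=q(t)+o(1)$ and, by (7), $S^*Q'(Sy(t))=Q'(y(t))+o(1)$. These are relations between polynomials of bounded degree, so they hold coefficientwise. In particular, (8) holds for $S\xi$ up to $o(1)$, and (9) holds for $S\xi$ up to factors $1+o(1)$.

Let
$$V=\Big\{v\in X:\int\hat v\,\hat y_1^a\hat y_2^{3-a}=0,\ 0\le a\le3\Big\},\qquad \rho_j=\operatorname{dist}(w_j(\xi),V).$$
Bessel's inequality, applied to an Auerbach basis of the annihilator of $V$, gives $\sum\rho_j^2\le16$. Put also
$$E_j(S)=\|(S\xi)_{(j)}\|^4+\Big|\int(\widehat{S\xi})^3\,(S\xi)_{(j)}\Big|^2.$$
The $H$-component of $S\xi$ has $L_4$ norm at most $2+o(1)$. Therefore $\sum_jE_j(S)\le22$. We claim that
$$\rho_j^2+E_j(I)+E_j(S)\le\gamma^4/j\quad\Longrightarrow\quad\|Sw_j(\xi)-w_j(S\xi)\|\le C\gamma^{1/4}. \tag{10}$$

Choose $v\in V$ with $\|v-w_j(\xi)\|\le\gamma$. The four integrals defining $V$, with $Sv,Sy_1,Sy_2$ in place of $v,y_1,y_2$, are $o(1)$. Put
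$$A_i(t)=P_i'(Sy(t))Sv-P_i'(y(t))v.$$
Apply (7) to $v$. The terms arising from differentiating the denominators $Q^i$ are zero or $o(1)$. Thus, for some cubic polynomial $c(t)$,
$$\sum_i\mu_iq(t)^{-i}A_i(t)=c(t)+o(1)\qquad(t\in\Lambda).$$
Since $1\le q\le2$ on $\Lambda$, the polynomial $\sum_{i\le j}\mu_iq^{j-i}A_i-q^jc$ is bounded there by $6\sum_{i>j}\mu_iC_i+o(1)$. Its degree is at most $4j+3$, and its value at $t_0$ is $\mu_jA_j(t_0)$. By (5) and homogeneity,
$$|P_j'(S\xi)Sv-P_j'(\xi)v|\le\gamma+o(1). \tag{11}$$

By the product rule,
$$P_j'(\xi)v=\langle v,\Phi_j(\xi)\rangle+3\langle\xi,\hat\xi^2\hat v\otimes\omega\rangle+\Big(\int\hat\xi^3\xi_{(j)}\Big)\cdot\dot\omega .$$
Here $\dot\omega$ is the sum of the $2j$ tensors obtained from $\omega$ by replacing one factor with $2\hat\xi\hat v$. These tensors are mutually orthogonal, because $v\in V$ implies $\int\overline{\hat\xi}^{\,2}\hat\xi\hat v=0$. Hence $|\dot\omega|\le C\sqrt j$. By Hölder's inequality and $E_j(I)\le\gamma^4/j$, the last two terms are $O(\gamma)$.

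The same calculation applies to $S\xi$ and $Sv$, with orthogonality up to $o(1)$. So (9) and (11) give
$$\langle Sw_j(\xi),\sqrt2\operatorname{Re}\Phi_j(S\xi)\rangle=1+O(\gamma).$$
Since $w_j(\xi)$ is free, $\|Sw_j(\xi)\|\le1+o(1)$. Now (9) for $S\xi$ and Lemma 1 in $X$ prove (10).

*Step 5. We show that a contraction which also preserves the new vectors is close to $\pm I$.*

Let $S_0,S$ be contractions. Suppose that $SS_0$, and hence $S_0$, is admissible, and that
$$\|SS_0w\|_E\ge\|S_0w\|_E-\delta\|w\|_E\qquad(w\in W(Y)). \tag{12}$$
We prove that
$$\min_\pm\|S\pm I\|\le\frac1{4K_0}. \tag{13}$$

The sum over $j$ of $\rho_j^2+E_j(I)+E_j(S_0)+E_j(SS_0)$ is less than 100. By (4), this expression is at most $\gamma^4/j$ for at least two indices. Call them $j$ and $l$, and set
$$a=w_j(S_0\xi),\quad a'=w_l(S_0\xi),\quad b=w_j(SS_0\xi),\quad b'=w_l(SS_0\xi).$$
For $0\le t\le1$, let $u(t)=S_0(w_j(\xi)+tw_l(\xi))$. By (10), the vectors $u(t)$ and $Su(t)$ are within $C\gamma^{1/4}$ of $a+ta'$ and $b+tb'$, respectively. In particular they are free, and by (12) we may apply (7) to $u(t)$. Using (5) and the Lipschitz continuity of $\psi_D'$, we obtain an $X^*$-valued cubic polynomial $c(t)$ with
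$$S^*\psi_D'(b+tb')-\psi_D'(a+ta')=c(t)+O_\zeta(\gamma^{1/4}). \tag{14}$$

At a nonzero point $x\in L_4(H)$ we have $\psi_D'(x)=\hat x^3\otimes\zeta(\chi(x))$, because the $Z$-component of $x$ vanishes. By (9), both $\chi(a+ta')$ and $\chi(b+tb')$ equal $k(t)+o(1)$. So the left side of (14) is $o(1)$ at $t=\frac14,\frac12,\frac34,1$. It follows that $c(t)=O_\zeta(\gamma^{1/4})$ on $[0,1]$.

Now take $t=t_i$, and let $h,h'$ be the normalizations of $\hat a,\hat b$. Since $\gamma$ is chosen after $\eta$ and $\zeta$,
$$\|S^*(h'^3\otimes z_i^*)-h^3\otimes z_i^*\|\le C\eta\qquad(i\in I_{n_0}).$$
Thus $\tau_{h,h'}(S)\ge1-C\eta$.

Average the inequality $\varphi_i(S(h\otimes z_i))\le(1+\delta)N(h\otimes z_i)$ over $I_n$, and let $(h_n,f_n)\to(h',0)$. This gives
$$(1+\sigma)(1-C\eta)\le(1+\delta)\max\Big\{1+o(1),\ (1+\sigma)\Big|\int hh'^3\Big|\Big\}.$$
For $\eta$ small compared with $\sigma$, we conclude that $|\int hh'^3|\ge1-C\eta$. Hence $h'$ is within $C\eta^{1/4}$ of $h$ or $-h$. For the corresponding sign, $\tau_h(I\mp S)\le C\eta^{1/4}$. If $\eta$ is small enough, (6) gives (13). All parameters are now fixed.

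*Step 6. We prove (3).*

Put $U_i=S_i\cdots S_1$ and $U_0=I$. Apply Lemma 7, with $s=\delta\theta$, to the norms $\|U_i\,\cdot\|_E$ on the given plane $Y$. We obtain at most $C(\delta\theta)^{-3}$ intervals $[k,l]$. On each of them, $S_l\cdots S_{k+1}$ is admissible for the plane $U_kY$. Each left endpoint contributes at most 2 to (3). So it suffices to bound $\sum d(S_i)$ by a constant when $U_n$ is admissible for $Y$.

In that case, apply Lemma 7 on $W(Y)$ with $s=\delta$. This produces a bounded number of intervals $[k,l]$. For $k\le i\le l$, Step 5 applies with $S_0=U_k$ and $S=V_i:=S_i\cdots S_{k+1}$, where $V_k=I$. After changing the signs of some $S_i$, we may assume that $\|V_i-I\|\le1/(4K_0)$ for all these $i$. By (6),
$$\tau_h(V_{i-1}-V_i)=\tau_h\big((I-S_i)V_{i-1}\big)\ge\frac{\|I-S_i\|}{4K_0}.$$
The left sides add up to $\tau_h(I-V_l)\le1/(4K_0)$. Hence $\sum_{k<i\le l}\|I-S_i\|\le1$, which completes the proof. □

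From now on, $E$ is this space and $\|\cdot\|$ is its norm. Constants may depend on $E$.

**Corollary 1.** *There is $K_1$ such that $\|I-S\|\le K_1\|(I-S)|_Y\|$ for every contraction $S$ of $E$ and every plane $Y$.*

*Proof.* Let $\alpha=\|(I-S)|_Y\|$. We may assume $\alpha\le1/4$. Then $\|S+I\|\ge1$, so $\|I-S\|\le2d(S)$. If $n\alpha\le1/2$, then $\|S^ny\|\ge\|y\|/2$ on $Y$, and (3) gives $n\,d(S)\le8K$. Take the largest such $n$, or let $n\to\infty$ if $\alpha=0$. □

To pass to nonlinear maps, we average over parallelograms. Given $a,e,e'\in E$ and a Lipschitz map $f:E\to E$, put
$$\bar f(z)=4\int_0^{1/2}\!\!\int_0^{1/2}f(a+z+se+s'e')\,ds\,ds'.$$
At every point of Gâteaux differentiability of $\bar f$,
$$\bar f'(z)e=4\int_0^{1/2}\big[f(a+z+\tfrac12e+s'e')-f(a+z+s'e')\big]\,ds', \tag{15}$$
and similarly for $e'$. If $f$ is nonexpansive, then $\bar f'(z)$ is a contraction.

**Theorem 3** (Harnack inequality). *There is $\nu>0$, and for each $\theta\in(0,1]$ there is $C_\theta$, with the following property. Let $T:E\to E$ be nonexpansive and $B=I-T$. Let $e_1,e_2$ be $\theta$-independent, let $\ell>0$, and suppose that $a+\ell e_i$ lies on the segment $[a,b_i]$ for $i=1,2$. Then, for all $x\in E$,*
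$$\|Bx\|\le C_\theta\Big(1+\frac{\|x-a\|}{\ell}\Big)^{\nu}\max\{\|Ba\|,\|Bb_1\|,\|Bb_2\|\}. \tag{16}$$

*Proof.* By translation and dilation, assume $a=0$ and $\ell=1$. Let $v$ be any number greater than the maximum in (16). The resolvent $R_r=(I+rB)^{-1}$ is defined on $E$, is nonexpansive, and satisfies
$$\|x-R_rx\|\le r\|Bx\|,\qquad rBR_rx=x-R_rx.$$
Put $s=\theta/(1000K_1)$, where we may assume $K_1\ge1$, and let $c=(e_1+e_2)/4$.

*Step 1. We find many points near $c$ at which $B$ is small.*

Let $R=R_r$ with $r=\beta/v$. It moves $0,b_1,b_2$ by at most $\beta$. If $f$ is the unit functional norming $b_i$, then
$$f(b_i-Re_i)\le\|b_i-e_i\|+\beta=\|b_i\|-\|e_i\|+\beta.$$
Thus $f(Re_i)\ge\|e_i\|-\beta$, while $\|Re_i\|\le\|e_i\|+\beta$. Lemma 1 gives $\|Re_i-e_i\|\le C\beta^{1/4}$.

By Lemma 3, we can choose $\beta$, depending only on $\theta$, so that $\|x-Rx\|\le s^2$ on the triangle with vertices $0,e_1,e_2$. Then $\|x-Rx\|\le3s$ within distance $s$ of this triangle.

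Let $g(z)=\overline{(I-R)}(z)=c+z-\bar R(z)$. At points of differentiability with $\|z\|<s$, (15) gives $\|g'(z)e_i\|\le12s$. Corollary 1, applied to $\bar R'(z)$, gives $\|g'(z)\|\le24K_1s/\theta\le1/40$. By Lemma 4,
$$\|c+z-\bar R(z)\|\le s^2+s/40\le s/20\qquad(\|z\|\le s).$$

The point $\bar R(z)$ is an average of points $u$ with $\|u\|\le2$ and $\|Bu\|\le1/r$. The resolvent $R_{\beta'r}$ moves each such $u$ by at most $\beta'$. By Lemma 3, for a suitable $\beta'$ depending only on $\theta$, it moves $\bar R(z)$ by at most $s/20$. So $q_z=R_{\beta'r}\bar R(z)$ satisfies
$$\|q_z-(c+z)\|\le s/10,\qquad\|Bq_z\|\le v/(\beta\beta').$$

*Step 2. We bound $B$ on the ball of radius $s/2$ about $c$.*

Let $x$ lie in this ball, with $Bx\ne0$. Choose $z$ so that $c+z=x+\frac s2Bx/\|Bx\|$. If $f$ is the unit functional norming $q_z-x$, then $f(Bx)\ge\frac35\|Bx\|$. Nonexpansiveness of $T$ gives $f(Bq_z-Bx)\ge0$. Hence $\|Bx\|\le2v/(\beta\beta')$.

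*Step 3. We enlarge the ball.*

Let $s_1$ be the value of $s$ for $\theta=1$. Suppose that $\|B\|\le v$ on the closed unit ball, and let $\|x\|=1$. Choose a 1-independent pair $e_1,e_2$ in the kernel of $Jx$, and set
$$c=(1-s_1\ell/4)x,\qquad a=c-\ell(e_1+e_2)/4.$$
By uniform smoothness, for a fixed small $\ell$ independent of $x$, the points $a$, $a+\ell e_1$ and $a+\ell e_2$ lie in the unit ball. Steps 1 and 2 give $\|B\|\le Cv$ within distance $s_1\ell/2$ of $c$. As $x$ is arbitrary, $\|B\|\le Cv$ on the ball of radius $1+s_1\ell/4$.

By translation and dilation, any ball can be enlarged by this fixed factor at the cost of a factor $C$. Iterating from the ball of Step 2 proves (16). □

We next show that an orbit of almost constant speed has a long, almost straight part.

**Lemma 8.** *Let $S:E\to E$ be nonexpansive, and let $e,e'$ be linearly independent vectors of norm at most one. Suppose that $S$ decreases the distances between $a$, $a+e$ and $a+e'$ by at most $\beta\in(0,1]$. Then some contraction $L$ satisfies*
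$$\|Le-(S(a+e)-Sa)\|\le C\beta^{1/16},\qquad\|Le'-(S(a+e')-Sa)\|\le C\beta^{1/16}.$$

*Proof.* Suppose that $\|x-y\|\le2$ and $\|Sx-Sy\|\ge\|x-y\|-\beta$. Let $z=(1-t)x+ty$ with $0<t<1$. Applying Lemma 1 to $(Sy-Sz)/(1-t)$ and $(Sz-Sx)/t$ gives
$$\|Sz-(1-t)Sx-tSy\|\le C\beta^{1/4}.$$
So $S$ is within $C\beta^{1/4}$ of its affine interpolant on the sides of the triangle.

An interior point lies on a segment parallel to one side, with endpoints on the other two. The distance between these endpoints decreases by at most $C\beta^{1/4}$. Hence $S$ is within $C\beta^{1/16}$ of the interpolant on the whole triangle. Take $L=\bar S'(z)$ at a point of differentiability with $\|z\|\le\beta$, and use (15). □

**Lemma 9.** *For $\theta\in(0,1]$ there is an integer $M(\theta)\le C\theta^{-84}$ with the following property. Let $S:E\to E$ be nonexpansive, $z_l=S^lz_0$ and $e_l=z_{l+1}-z_l$. Then the pairs $e_l,e_{l+1}$, $0\le l<M(\theta)$, are not all $\theta$-independent.*

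*Proof.* Put $m=\lfloor128K\theta^{-4}\rfloor+1$. Choose $\beta=c(\theta/m)^{16}$ so that the errors in Lemma 8 are at most $\theta/(4m)$. Let $M(\theta)=m\lceil4/\beta\rceil+1$, and suppose that all the pairs are $\theta$-independent.

The side lengths of the triangles $z_l,z_{l+1},z_{l+2}$ are nonincreasing in $l$, and the perimeters are at most 4. So the perimeter decreases by at most $\beta$ during some $m$ consecutive steps. Renumber so that these are the first $m$ steps.

Lemma 8 gives contractions $L_l$, $1\le l\le m$, which send $e_{l-1},e_l$ to within $\theta/(4m)$ of $e_l,e_{l+1}$. Their product sends $e_0,e_1$ to within $\theta/4$ of $e_m,e_{m+1}$. It is therefore bounded below by $\theta/4$ on the span of $e_0,e_1$. By Theorem 2, $\sum d(L_l)\le64K\theta^{-3}$.

However, $\|e_l\pm e_{l-1}\|\ge\theta$ implies $d(L_l)\ge\theta/2$. This contradicts the choice of $m$. □

**Lemma 10.** *For $\kappa\in[1,2)$ there are $\alpha,c_1\in(0,1)$ with the following property. Let $T:E\to E$ be of class $\mathcal N_\kappa$, $x_n=T^nx_0$ and $v_n=\|x_{n+1}-x_n\|$. If $m\ge1$ and $v_{m-1}\ge(1-\alpha)v_0$, then $\|x_k-x_0\|\ge c_1mv_0$ for some $1\le k\le m$.*

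*Proof.* We may assume $v_0=1$. Take a small $\alpha\le(2-\kappa)/6$. The quantity
$$g_i(n)=2^{-i}\|x_{n+2^i}-x_n\|$$
is at most 1 and is nonincreasing in $n$. We claim that if $g_i(t)\ge1-2\alpha$, $0<\theta\le\alpha$ and $t'=t-2^iM(\theta)\ge0$, then
$$g_{i+1}(t')\ge g_i(t)-\theta. \tag{17}$$

Suppose not, and put $e_l=2^{-i}(x_{t'+(l+1)2^i}-x_{t'+l2^i})$. Then $g_i(t)\le\|e_l\|\le1$ for $0\le l\le M(\theta)$, and $\|e_l+e_{l+1}\|\le2g_i(t)-2\theta$.

We also have $\|e_l-e_{l+1}\|\le\kappa$ for $l<M(\theta)$. For $i=0$, this follows from the definition of $\mathcal N_\kappa$. For $i\ge1$, split the two chords into four consecutive half-chords, each divided by $2^{i-1}$. These have norm at most 1, and the sum of two consecutive ones has norm at least $2(1-2\alpha)$. By Lemma 1, $\|e_l-e_{l+1}\|\le C\alpha^{1/4}\le1$.

Since $\kappa\le2-6\alpha$, both signs satisfy
$$\|e_l\pm e_{l+1}\|\le\|e_l\|+\|e_{l+1}\|-2\theta.$$
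Consequently each of the two vectors is at distance at least $\theta$ from the line spanned by the other. This contradicts Lemma 9 for a dilate of $T^{2^i}$, and proves (17).

For an integer $h\ge1$, put $\theta_i=c\alpha2^{(i-h)/168}$, $0\le i<h$, with an absolute $c$ such that $\sum\theta_i\le\alpha$. Then $\sum2^iM(\theta_i)\le C_\kappa2^h$ for some $C_\kappa\ge1$. If $C_\kappa2^h\le m-1$, we may iterate (17), starting from $g_0(m-1)\ge1-\alpha$. We obtain $g_h(0)\ge1-2\alpha\ge1/2$. Take $k=2^h$ with the largest such $h$. If there is no such $h$, then $m\le2C_\kappa+1$ and we take $k=1$. □

**Theorem 4.** *For each $\kappa\in[1,2)$ there is $K(\kappa)$ such that, for every $T:E\to E$ of class $\mathcal N_\kappa$ with $F(T)\neq\emptyset$ and every $x_0\in E$,*
$$\sum_{n\ge0}\|T^{n+1}x_0-T^nx_0\|\le K(\kappa)\operatorname{dist}(x_0,F(T)). \tag{18}$$
*In particular, $T^nx_0$ converges strongly to a fixed point, and*
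$$\|T^{n+1}x_0-T^nx_0\|\le \frac{K(\kappa)\operatorname{dist}(x_0,F(T))}{n+1}.$$

*Proof.* Translate an arbitrary fixed point to the origin. Put $x_n=T^nx_0$, $r_n=\|x_n\|$ and $v_n=\|x_{n+1}-x_n\|$. Both $r_n$ and $v_n$ are nonincreasing, and $v_n\le\kappa r_n$.

*Step 1. We divide the orbit into blocks.*

Let $n_0=0$. As long as $v_{n_j}>0$, let $n_{j+1}$ be the first $n$ with $v_n<(1-\alpha)v_{n_j}$. It exists by Lemma 10, because the orbit is bounded. Put
$$a_j=(n_{j+1}-n_j)v_{n_j}.$$
The block $x_{n_j},\dots,x_{n_{j+1}}$ has length at most $a_j$. By Lemma 10, it contains a point at distance at least $c_1a_j$ from $x_{n_j}$. In particular,
$$c_1a_j\le2r_{n_j}. \tag{19}$$
Let $c_2=c_1(2-\kappa)/20$. Call the block *radial* if $r_{n_j}-r_{n_{j+1}}\ge c_2a_j$. The sum of $a_j$ over the radial blocks is at most $r_0/c_2$.

*Step 2. We show that every other block leaves the line through its first point.*

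Suppose that block $j$ is not radial, and write $x=x_{n_j}$ and $r=r_{n_j}$. We claim that some point $b$ of the block is at distance more than $c_2a_j$ from $\mathbb Rx$.

Otherwise, every point of the block is within $3c_2a_j$ of $x$ or of $-x$. Since $3c_2<c_1$, they are not all this close to $x$. So a single step passes from near $x$ to near $-x$. By (19), its length is at least
$$2r-6c_2a_j\ge(2-12c_2/c_1)r>\kappa r.$$
This is impossible, and the claim follows.

*Step 3. We bound such a block by the preceding ones.*

The vectors $e_1=(b-x)/a_j$ and $e_2=-c_1x/(2r)$ are $\theta$-independent, with $\theta$ depending only on $\kappa$. By (19), $x+a_je_2\in[x,0]$. The residual of $T$ is at most $v_{n_j}$ at each of $x$, $b$ and $0$. For $1\le k\le j$, Theorem 3, evaluated at $x_{n_{j-k}}$, gives
$$(1-\alpha)^{-k}\le\frac{v_{n_{j-k}}}{v_{n_j}}\le C_\theta\Big(1+\frac{a_{j-k}+\dots+a_{j-1}}{a_j}\Big)^\nu.$$
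Fix $k$, depending only on $\kappa$, with $(1-\alpha)^{-k}>C_\theta(1+2k)^\nu$. Then every nonradial block with $j\ge k$ satisfies
$$a_j\le\frac{a_{j-k}+\dots+a_{j-1}}{2k}.$$
Using (19) for the first $k$ blocks, we obtain, for every finite initial collection of blocks,
$$\sum a_j\le\frac{2kr_0}{c_1}+\frac{r_0}{c_2}+\frac12\sum a_j.$$
This proves (18). The remaining assertions follow from completeness and the monotonicity of $v_n$. □

## 4. Application to Mann and Cyclic Iterations

**Theorem 5.** *Let $T_0,\dots,T_{m-1}:E\to E$ be nonexpansive, with $\Gamma=\bigcap_iF(T_i)\ne\emptyset$. Let $0<\lambda<1$ and*
$$x_{n+1}=(1-\lambda)x_n+\lambda T_{[n]}x_n,\qquad[n]=n\bmod m.$$
*Then $x_n$ converges strongly to a point of $\Gamma$, and*
$$\sum_{k\ge0}\|x_{(k+1)m}-x_{km}\|\le K_{\lambda,m}\operatorname{dist}(x_0,\Gamma).$$
*For $m=1$, both estimates in (2) hold.*

*Proof.* The map $T$ describing one cycle is averaged with parameter $1-(1-\lambda)^m$. If $Tx=x$, every stage of the cycle preserves the distance to a given point of $\Gamma$. Strict convexity then forces every stage to fix $x$, so $F(T)=\Gamma$. By Theorem 4, the estimate holds and $x_{km}\to p\in\Gamma$. Since $\|x_n-p\|$ is nonincreasing, $x_n\to p$. □

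## 5. Application to Accretive Operators

**Theorem 6.** *Let $A\subset E\times E$ be $m$-accretive with $A^{-1}0\ne\emptyset$, and let $r>0$. The proximal point sequence $x_{n+1}=(I+rA)^{-1}x_n$ converges strongly to a zero of $A$. Its length is at most $C\operatorname{dist}(x_0,A^{-1}0)$, where $C$ is independent of $A$ and $r$.*

*Proof.* The map $T=(I+rA)^{-1}$ is nonexpansive on $E$, and $F(T)=A^{-1}0$. For $x\ne y$, put $u=(x-y)/\|x-y\|$ and $u'=(Tx-Ty)/\|x-y\|$. Accretivity gives $\|u'\|\le\|u+u'\|/2$.

By Lemma 1 there is $c\in(0,1)$ such that $\|u'\|\ge1-c$ implies $\|u-u'\|\le1$. Otherwise $\|u-u'\|\le2-c$. Thus $T$ is of class $\mathcal N_{2-c}$, and Theorem 4 applies. □

## 6. Application to Split Variational Inequalities

The problem in [1, 2] is to find $z\in VI(C,f)$ with $Az\in F(T)$. When the second space is $E$, weak convergence of approximate solutions forces strong convergence of their images.

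**Theorem 7.** *Let $A:E_1\to E$ be a bounded linear operator on a Banach space $E_1$, and let $T:E\to E$ be nonexpansive with $T\ne I$. If $x_n\rightharpoonup z$ and $(I-T)Ax_n\to0$, then $Ax_n\to Az\in F(T)$. If $A$ is bounded below, then $x_n\to z$.*

*Proof.* It suffices to show that $\{Ax_n\}$ is relatively compact. If it is not, it has a bounded subsequence $(u_n)$ in which each term is at least a fixed positive distance from the span of the preceding terms. After division by a fixed $\ell$, the pairs $u_{n+1}-u_n$, $u_{n+2}-u_n$ are $\theta$-independent for a fixed $\theta$. Letting $n\to\infty$ in (16) gives $T=I$, a contradiction. □

This statement does not assert that the particular algorithm of [1] converges in $E$.

## 7. Example

In the Euclidean plane $\mathbb C$, let $Tz=e^{i\phi}z$ with $0<\phi<\pi$, and take $\lambda=1/2$ and $x_0=1$. Then
$$|x_{n+1}-x_n|=\sin(\phi/2)\cos^n(\phi/2),\qquad\sum_{n\ge0}|x_{n+1}-x_n|=\cot(\phi/4).$$
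The length is unbounded as $\phi\to0$. For $\phi=n^{-1/2}$, the $n$th residual has order $n^{-1/2}$. Composing with an orthogonal projection shows that both estimates in (2) fail in every Hilbert space of dimension at least two.

By Dvoretzky's theorem, every infinite-dimensional Banach space contains planes that are $(1+s)$-isomorphic to $\mathbb C$, for every $s>0$. On such a plane, $z\mapsto(1+s)^{-1}e^{i\phi}z$ is nonexpansive. Letting $s\to0$ shows that no infinite-dimensional space satisfies (2) for self-maps of arbitrary closed convex subsets.

Finally, the order $1/n$ in (2) is optimal. For large $n$, take $T=\big(1-\frac1{\lambda(n+1)}\big)I$. Then $F(T)=\{0\}$ and $\|x_n-Tx_n\|\ge\|x_0\|/(e\lambda(n+1))$.
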